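\documentclass[11pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathsf H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\Rc}{\mathcal R_{\mathrm{causal}}}
\newcommand{\Rf}{\mathcal R_{\mathrm{free}}}
\newcommand{\Cbl}{C_{\mathrm{blind}}}
\title{\bfseries Capacity of Two-State Mixed Binary Channels\\ with Arbitrary Ports and Causal Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
We find the capacity region of every two-state mixed multiple-access channel whose receiver observes the sum modulo two of the inputs through one of finitely many causally chosen ports. The ports are arbitrary finite-output channels, and there is no feedback or observation cost. For vanishing error the sum capacity is $\max_P\min_h\Phi_h(P)$, where $\Phi_h$ is the upper concave envelope of the best-port mutual information in state $h$. We also obtain the region at every error threshold below one. The capacity can strictly exceed what is attainable by learning the state and then choosing ports independently of the data. To attain it, the receiver decodes information about symbols that have not yet arrived and sets its ports accordingly. The formula extends to any finite number of states if the ports of each state are closed under exchange of the two input letters. It fails for a ternary input with two states and two ports. If the receiver may also choose the order in which it reads the symbols, the formula holds for all finite alphabets and state sets. With $m$ states and growing alphabets, causal observation can improve on data-independent port choice by a factor approaching $m$, which is the largest possible.
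\end{abstract}

\section{Introduction}

A code for a mixed channel must serve several channel laws with one input distribution. For a passive receiver this leads to the classical max--min formula~\cite{BBT,Ahlswede}, to its extension to positive error thresholds~\cite{YHN}, and to the multiple-access results of Han and Yagi~\cite{HanYagi}. Meng~\cite{Meng} lets the receiver choose a port at each channel use from its past observations. He solves the case of two erasure ports that act on the binary sum of the inputs and are interchanged by a binary state. In that channel the uniform input is optimal for every port, and the receiver has only to learn which port is better. We ask for the capacity of the same system when the port laws are arbitrary.

For a single known channel and one sender, adapting the observation to past outputs does not help. The probing capacity of Asnani, Permuter, and Weissman~\cite[Theorem~4]{APW} is attained with decoder actions agreed in advance. Shor~\cite[Section~7]{Shor} proves the corresponding statement for quantum signals measured one at a time. One might therefore expect that learning the state is the only use of causal observation in a mixed channel. This is false. The best port depends on the receiver's conditional law for the next symbol, and different states may prefer to split one input law into different conditional laws. Public time-sharing imposes the same splitting on all states. A suitable code can disclose a different splitting in each state, although the senders never learn which state is in force.

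The main result is that, for a binary input and two states, the two best splittings can always be disclosed together with no loss of rate. This gives a single-letter capacity region for arbitrary ports and every error threshold below one. The construction treats the receivers in the two states as relays for each other. Only one of them exists, but each acts on decoded message bits, so the encoder can play both parts. A layered code assigns each input letter to the state that observes it better. An inequality for binary channels, which comes down to $e(e-2)<2$, then shows that these layers supply enough new information.

We also study the range of the formula. For a binary input it holds with any finite number of states when each port has a mirror image. For a ternary input it fails with two states and two ports. The failure is caused by the fixed order of observation: if each symbol is read once, in an order chosen by the receiver, the formula holds for all finite alphabets and state sets. All results concern ports that depend on the inputs through their modular sum, as in~\cite{Meng}. They therefore include the corresponding single-user theorems, but not the general multiple-access channel.

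Several ingredients are known. Block Markov relaying and the cut-set argument come from Cover and El Gamal~\cite{CEG}, multilevel sliding-window decoding from Xie and Kumar~\cite{XK}, and diagonal layering from Foschini~\cite{Foschini}. Interactive decoding by two actual receivers is studied in~\cite{DFK,DS,SSS}. We use the bound of Majani and Rumsey~\cite{MR} on optimal binary inputs. The free-order code combines the source code of Permuter and Weissman~\cite{PW} with a planar version of the chaining used by Gargano, K\"orner, and Vaccaro~\cite{GKV} for zero-error compound capacity. Its parity checks resemble those of Ledrappier~\cite{Ledrappier}.

\section{Channel Model and Observation Classes}

\subsection{Inputs, state, and ports}

Two senders encode independent uniform messages $J_1,J_2$ deterministically into sequences $U_1^n,U_2^n$ over $\mathcal X=\mathbb Z_q$. Put $J=(J_1,J_2)$ and $X_t=U_{1t}+U_{2t}$. A state $H$ is drawn once from a finite set $\cH$, independently of $J$, with probabilities $w_h>0$. At time $t$ the receiver selects a port $S_t$ from a finite set. Given the messages, state, port, and past, it obtains a symbol $Y_t$ from a finite alphabet with law
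\[
 W_{HS_t}(\,\cdot\mid X_t).
\]
The channels $W_{hs}$ are known and otherwise arbitrary. No terminal is told $H$, the senders have no feedback, and ports and switches carry no cost. We write $\log$ for the base-two logarithm and $\Ent$ for entropy.

\subsection{Policies and error criterion}

A \emph{causal} policy chooses $S_t$ as a function of $(S^{t-1},Y^{t-1},V)$, where $V$ is an independent seed. A causal protocol is \emph{data-blind} if each $S_t$ is conditionally independent of $J$ given $H$. Fixed, open-loop, and pilot-assisted protocols are data-blind, as is the erasure-flag rule of~\cite{Meng}. A \emph{free-order} policy chooses at each of $n$ steps both an unread position and a port, using its history and seed. This describes a stored codeword whose cells can each be measured once. Every causal policy is a free-order policy. In all cases the decoder sees the whole history and the seed.

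\begin{definition}[Capacity regions]
For $0\le\varepsilon<1$, let $\Rc(\varepsilon)$ be the closure of the rate pairs attained by sequences of codes and causal policies with $\limsup P_e\le\varepsilon$. Here $P_e$ is the probability of decoding $J$ incorrectly, averaged also over $H$. Define $\Rf(\varepsilon)$ in the same way for free-order policies.
\end{definition}

Write $\Delta(C)=\{(R_1,R_2):R_1,R_2\ge0,\ R_1+R_2\le C\}$. We say that a rate is \emph{served on} $\cA\subseteq\cH$ if one sender controlling $X^n$ attains it, with $H$ known to the receiver and with error tending to zero in each state of $\cA$.

Suppose that all rates below $C$ are served on a set with $w(\cA)\ge1-\varepsilon$. Then the region for the same policy class contains $\Delta(C)$. Indeed, a known prefix of length $o(n)$ tries every pair $(x,s)$ a growing number of times, and so identifies the family $(W_{Hs})_s$ with probability tending to one. The users then take turns, with the idle user sending zero.

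\subsection{The envelope rate}

Let $I_{hs}(P)$ be the mutual information of $W_{hs}$ under the input law $P$. Put $\phi_h=\max_sI_{hs}$ and $C_h=\max_P\phi_h(P)$. The upper concave envelope of $\phi_h$ is
\begin{equation}
 \Phi_h(P)=\max_{P_{S|X}}I(X;Y\mid S),
 \qquad (X,S,Y)\sim P(x)P_{S|X}(s\mid x)W_{hs}(y\mid x).
 \label{eq:envelope}
\end{equation}
The two descriptions agree because each $I_{hs}$ is concave, so components of a splitting that use the same port may be merged. By~\eqref{eq:envelope}, $\Phi_h$ is continuous. For nonempty $\cA$ define
\begin{equation}
 C^*(\cA)=\max_P\min_{h\in\cA}\Phi_h(P),\qquad
 C^*_\varepsilon=\max_{\cA:\,w(\cA)\ge1-\varepsilon}C^*(\cA),\qquad
 C^*=C^*(\cH).
 \label{eq:formula}
\end{equation}
The port in~\eqref{eq:envelope} may be correlated with the very symbol it is about to observe. The coding problem is to produce that correlation from past outputs.

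\section{Capacity and the Cost of Data-Blind Observation}

\begin{theorem}[Two-state binary capacity]
\label{thm:main}
If $q=2$ and $|\cH|=2$, then for arbitrary ports
\begin{equation}
 \Rc(\varepsilon)=\Delta(C^*_\varepsilon),\qquad 0\le\varepsilon<1.
 \label{eq:main}
\end{equation}
For every $q$ and every finite $\cH$, one has $\Rc(\varepsilon)\subseteq\Rf(\varepsilon)\subseteq\Delta(C^*_\varepsilon)$, and the error tends to one at any fixed sum rate above $\max_hC_h$.
\end{theorem}

Explicitly, if $w_0\le w_1$, the sum capacity in~\eqref{eq:main} is $C^*$ for $\varepsilon<w_0$, is $C_1$ for $w_0\le\varepsilon<w_1$, and is $\max(C_0,C_1)$ for $\varepsilon\ge w_1$.

\begin{proof}
We prove the converse for free-order policies. Suppose there are $M\ge2^{n(R+2\delta)}$ message pairs, where $\delta>0$. Let $P_j$ be the type of the sum codeword of the pair $j$. Fix the state $h$ and the seed. The position and port at step $t$ are then functions of $y^{t-1}$.

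Let $N(x,s,y)$ count the steps with input $x$, port $s$, and output $y$, and let $N(x,s)$ be its sum over $y$. Every position is read once, so the input marginal of $N/n$ is $P_j$. Given $j$, the difference $N(x,s,y)-N(x,s)W_{hs}(y\mid x)$ is a sum of $n$ martingale differences bounded by one. By Chebyshev's inequality, all these differences are at most $n^{2/3}$ in absolute value with probability $1-O(n^{-1/3})$. On this event, uniform continuity and~\eqref{eq:envelope} bound the empirical information:
\[
 \widehat I(X;Y\mid S)\le\Phi_h(P_j)+\delta
\]
for large $n$. Both estimates are uniform in the code, message, and seed.

Let $\mathcal Q_n$ be the set of matrices $Q(y\mid s)$ whose rows are types with denominators at most $n$. Its size is polynomial in $n$. The average $\overline Q(y^n)$ of $\prod_tQ(y_t\mid s_t)$ over $\mathcal Q_n$ is a probability law that does not depend on $j$. Since
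\[
 \Prb(y^n\mid j,h)\le2^{-n\widehat\Ent(Y|X,S)},\qquad
 \overline Q(y^n)\ge|\mathcal Q_n|^{-1}2^{-n\widehat\Ent(Y|S)},
\]
on the above event we have $\Prb(y^n\mid j,h)\le|\mathcal Q_n|2^{n(\Phi_h(P_j)+\delta)}\overline Q(y^n)$. Summing over the disjoint decoding sets and averaging over the seed gives
\[
 \frac1M\sum_{j:\,\Phi_h(P_j)\le R}\Prb(\text{correct}\mid j,h)
 \le O(n^{-1/3})+|\mathcal Q_n|2^{-n\delta}\longrightarrow0.
\]
Consequently,
\begin{equation}
 \limsup_{n\to\infty}(1-P_e)\le\max_P w\{h:\Phi_h(P)>R\}.
 \label{eq:converse}
\end{equation}
The maximum ranges over finitely many values. For $R=C^*_\varepsilon$ it is less than $1-\varepsilon$ by~\eqref{eq:formula}, and for $R=\max_hC_h$ it is zero.

For achievability, an ordinary code at the best port serves all rates below $C_h=C^*(\{h\})$ on a single state. Proposition~\ref{prop:binary} serves all rates below $C^*$ on both states. These cases exhaust the sets $\cA$ in~\eqref{eq:formula}.
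\end{proof}

For $q=2$ we identify an input law with $t=\Prb(X=1)$. Call the ports \emph{mirror-closed} if for each $(h,s)$ there is a port $s'$ with $I_{hs'}(t)=I_{hs}(1-t)$ for all $t$.

\begin{theorem}[Mirror-closed ports]
\label{thm:mirror}
If $q=2$ and the ports are mirror-closed, then~\eqref{eq:main} holds for every finite $\cH$, with $C^*(\cA)=\min_{h\in\cA}C_h$.
\end{theorem}

\begin{proof}
Choose $t_h\le1/2$ with $\phi_h(t_h)=\phi_h(1-t_h)=C_h$. Number the states of $\cA$ so that $t_1\ge\dots\ge t_m$. There is a martingale that starts at $1/2$, takes values in $\{t_h,1-t_h\}$ at step $h$, and ends at $X\in\{0,1\}$ at step $m+1$. Let $T_h$ be its history through step $h$. Its value at that step is $\Prb(X=1\mid T_h)$, and state $h$ uses the best port for this value. Proposition~\ref{prop:nested} serves all rates below $\min_{h\in\cA}C_h$. The martingale also shows that $\Phi_h(1/2)=C_h$, which evaluates $C^*(\cA)$. Theorem~\ref{thm:main} gives the converse.
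\end{proof}

An erasure port is its own mirror image, so the causal capacity theorem of~\cite{Meng} is a special case of both theorems.

\subsection{Comparison with learning the state}

For any causal protocol with vanishing error, Fano's inequality in state $h$ gives
\begin{equation}
 n(R_1+R_2)-o(n)\le I(J;Y^n\mid V,H=h)\le\sum_{t=1}^nI(X_t;Y_t\mid S_t,H=h).
 \label{eq:fano}
\end{equation}
If the protocol is data-blind, the $t$th term is at most $\phi_h(P_{X_t})$. The data-blind sum capacity for vanishing error is therefore
\begin{equation}
 \Cbl=\max_\nu\min_h\int\phi_h\,d\nu,
 \label{eq:blind}
\end{equation}
where $\nu$ ranges over distributions of input laws. Achievability is standard: use pilots, public time-sharing, and a compound code. In~\eqref{eq:blind} one splitting $\nu$ serves all states, whereas in~\eqref{eq:formula} only its mean is shared.

The difference appears with two ports and outputs in $\{0,1,\bot\}$. In state 0, let port $s\in\{0,1\}$ deliver $x$ with probability $1/2$ when $x=s$, and erase in all other cases. Then $C_0=\log(5/4)$, attained only at $t=2/5$ and $t=3/5$. In state 1, let both ports be erasure channels with retention probability $\log(5/4)$. Then $C_1=\log(5/4)$, attained only at $t=1/2$. The causal sum capacity is $\log(5/4)$ by Theorem~\ref{thm:mirror}, and no $\nu$ in~\eqref{eq:blind} attains it.

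Binary gains are necessarily modest, since the uniform input loses less than six percent of the capacity of any binary-input channel~\cite{MR}. Larger alphabets allow much more.

\begin{proposition}[Largest gain over data-blind observation]
Among channels with $m$ states and $\Cbl>0$, the supremum of the ratio of the causal sum capacity at $\varepsilon=0$ to $\Cbl$ is $m$.
\end{proposition}

\begin{proof}
Giving weight $1/m$ to a maximizer of each $\phi_h$ shows that $\Cbl\ge\min_hC_h/m\ge C^*/m$.

For the reverse direction, take $q=r^m$ and identify both inputs and ports with $\{1,\dots,r\}^m$. In state $h$, output $x_h$ if $x_g=s_g$ for all $g<h$, and erase otherwise. Proposition~\ref{prop:nested}, with $X$ uniform and $T_h$ its first $h-1$ coordinates, serves all rates below $\log r$.

Now fix an input law and one port for each state. Let $Z\in\{0,1\}^m$ record which states do not erase. If state $g$ does not erase, its port determines all coordinates before the $g$th. Given $Z$, only the largest nonerasing state can therefore have a nonconstant output. The $m$ output entropies sum to at most $m\Ent(Z)+\log r$. Hence $\sum_h\phi_h\le m^2+\log r$ and $\Cbl\le m+(\log r)/m$. Let $r\to\infty$.
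\end{proof}

\section{Layered Coding and Advance Decoding}

The input alphabet in this section is arbitrary.

\subsection{Refinement trees and a decoding test}

A \emph{refinement tree} is a sequence $T_0,\dots,T_L$ of finite random variables in which each variable determines its predecessor and $T_L$ determines $X$. A value of $T_j$ is a node of depth $j$. For each state $h$ we specify a port $S^{(h)}$ as a function of the path. Given the path, $Y^{(h)}$ has law $W_{hS^{(h)}}(\cdot\mid X)$. For a set $\cN$ of nodes of depth less than $L$, put
\begin{equation}
 i_h(\cN)=\sum_{j=0}^{L-1}\ \sum_{v\in\cN\text{ of depth }j}
 \Prb(T_j=v)\,I(T_{j+1};Y^{(h)}\mid T_j=v).
 \label{eq:nodeinfo}
\end{equation}

The code has $B$ blocks of length $k$. It carries messages $z_L,\dots,z_B$ of $kR$ bits each, and $z_d$ is a known constant for all other $d$. We suppress integer rounding. Each node $v$ has a \emph{key} $g_v(z)$, which is a specified substring of a message $z$.

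The codebook is drawn as follows, with all draws independent. For each block $b$ and position $i$, draw a root with the law of $T_0$. For each $(b,i)$, each node $v$ of depth $j<L$, and each possible key value $\zeta$, draw a child $\xi_{bi}(v,\zeta)$ with the law of $T_{j+1}$ given $T_j=v$. At position $(b,i)$ the encoder starts from the root, follows
\begin{equation}
 T_{j+1}=\xi_{bi}\bigl(T_j,\,g_{T_j}(z_{b+j})\bigr),\qquad 0\le j<L,
 \label{eq:encoder}
\end{equation}
and sends the resulting $X$. For fixed messages, the paths at different positions are independent copies of the tree.

Message $z_d$ acts at depth $j$ in block $d-j$. A receiver that knows all earlier messages knows the node $T_j$ at each position of that block. Let $\cN$ be a set of nodes with a common key $g$. Suppose that, for each depth $j$ occurring in $\cN$, block $d-j$ has been read at the ports $S^{(h)}$. Give a candidate $\zeta$ for $g(z_d)$ the score
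\begin{equation}
 \sum\log\frac{\Prb\bigl(Y^{(h)}=y\mid T_{j+1}=\xi_{d-j,i}(v,\zeta)\bigr)}{\Prb(Y^{(h)}=y\mid T_j=v)}.
 \label{eq:score}
\end{equation}
The sum is over the positions $(d-j,i)$ whose depth-$j$ node $v$ lies in $\cN$, and $y$ is the output at that position.

The true score divided by $k$ converges in probability to $i_h(\cN)$. The children belonging to a false key were never used by the encoder. Given all transmitted paths and outputs, they remain independent with their original laws, so $\E\,2^{\text{score}}=1$. By Markov's inequality a false score exceeds $k(i_h(\cN)-\delta)$ with probability at most $2^{-k(i_h(\cN)-\delta)}$. Thus, if $r<i_h(\cN)$, the test finds the key with vanishing error in any list of at most $2^{kr}$ candidates that contains it and is determined by the messages.

The receivers below perform at most $2B$ tests. Up to its first error, each agrees with a receiver whose earlier decisions and ports are correct, so a union bound applies. Summing over states then yields one deterministic codebook that is good in all of them. Letting $k$ and then $B$ grow makes the rate $R(B-L+1)/B$ tend to $R$.

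\subsection{Nested advance knowledge}

When the states need successively finer descriptions of the input, the code reduces to multilevel decode-and-forward~\cite{XK}.

\begin{proposition}[Nested descriptions]
\label{prop:nested}
Let $\cA=\{1,\dots,m\}$ and $L=m+1$, and suppose that $S^{(h)}$ is a function of $T_h$. Every rate below $\min_hI(X;Y^{(h)}\mid T_h)$ is served causally on $\cA$.
\end{proposition}

\begin{proof}
Let every key be the whole message. Suppose that before block $b$ the receiver in state $h$ knows $z_d$ for all $d<b+h$. This holds for $b=1$. By~\eqref{eq:encoder} it knows $T_h$ throughout block $b$ and can set its ports. After that block it decodes $z_{b+h}$ from the nodes of depth at least $h$, which involve only blocks up to $b$. By the chain rule their information~\eqref{eq:nodeinfo} is $I(X;Y^{(h)}\mid T_h)$.
\end{proof}

\subsection{Exchange between two states}

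In general neither state needs a finer description than the other. We then let each state run ahead on its own part of the message.

\begin{proposition}[Two-state inner bound]
\label{prop:exchange}
Let $\cH=\{0,1\}$, and let $(T_0,T_1,X)$ be finite random variables with $T_1$ determining $T_0$. Assign one state as \emph{leader} to each value of $T_0$. Put $K_h=T_1$ where $h$ leads and $K_h=T_0$ elsewhere, and let $S^{(h)}$ be a function of $K_h$. Define
\begin{equation}
 F=\E\max_{h\in\{0,1\}}D\bigl(W_{hS^{(h)}}(\cdot\mid X)\,\big\|\,P_{Y^{(h)}\mid T_1}(\cdot\mid T_1)\bigr).
 \label{eq:F}
\end{equation}
Then every rate
\begin{equation}
 R<\min\bigl\{I(X;Y^{(0)}\mid K_0),\ I(X;Y^{(1)}\mid K_1),\ F\bigr\}
 \label{eq:inner}
\end{equation}
is served causally on $\cH$.
\end{proposition}

\begin{proof}
We first extend $(T_0,T_1)$ to a tree and give each node of depth $1,\dots,L-1$ an owner in $\{0,1\}$. Fix a value of $T_1$. It determines an input law $P$ and a channel $W^{(h)}=W_{hS^{(h)}}$ for each state. Fix $0<\theta<1$ and run $N$ rounds of $q$ steps, one step for each letter $x$ in increasing order. At step $x$, if $X=x$ and nothing has yet been disclosed, disclose $X$ with probability $\theta$. The step is owned by a state $h$ that maximizes $D(W^{(h)}(\cdot\mid x)\|PW^{(h)})$. A final step, with either owner, discloses $X$. The nodes are the histories of this process.

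Before step $x$ of any round, and given no disclosure, the input law $P'$ is obtained from $P$ by multiplying the masses of the letters before $x$ by $1-\theta$ and normalizing. Thus $P'\le P/(1-\theta)$. Disclosure occurs at step $x$ of round $u$ with probability $(1-\theta)^{u-1}\theta P(x)$. The mutual information of a step is an average of nonnegative divergences over its outcomes. The disclosure outcome has divergence
\[
 D(W^{(h)}(\cdot\mid x)\|P'W^{(h)})\ge D(W^{(h)}(\cdot\mid x)\|PW^{(h)})+\log(1-\theta).
\]
Let $\cN_h$ be the set of nodes owned by $h$, and put $\alpha_h=i_h(\cN_h)$. Keeping only the disclosure outcomes and averaging over $T_1$ gives
\[
 \alpha_0+\alpha_1\ge\bigl(1-(1-\theta)^N\bigr)\bigl(F+\log(1-\theta)\bigr).
\]
Choose $\theta$ and then $N$ so that this exceeds $R$.

Write $\bar h=1-h$, and let $\cN_h^+$ consist of $\cN_h$ and the roots led by $h$. The disjoint sets $\cN_h$ and $\cN_{\bar h}^+$ contain all nonterminal nodes except the roots led by $h$. Since $K_h$ determines the port, the chain rule gives
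\begin{equation}
 \alpha_h+i_h(\cN_{\bar h}^+)=I(X;Y^{(h)}\mid K_h)>R.
 \label{eq:chain}
\end{equation}
Put $r_h=\min\{R,(\alpha_h-\delta)^+\}$. For small $\delta>0$ we have $r_0+r_1\ge R$ and
\begin{equation}
 r_h<\alpha_h\ \text{ unless }r_h=0,\qquad
 R-r_h<i_h(\cN_{\bar h}^+)\ \text{ unless }r_h=R.
 \label{eq:rates}
\end{equation}
Let $g_0(z)$ be the first $kr_0$ bits of a message and $g_1(z)$ its last $kr_1$ bits. These keys may overlap, and together they determine $z$. Use the key $g_h$ on $\cN_h^+$.

Suppose that before block $d$ the receiver in state $h$ knows $z_1,\dots,z_{d-1}$. It first decodes $g_h(z_d)$ from $\cN_h$. These nodes have positive depth, so the test uses only blocks before $d$. It can now compute $T_1$ at every position of block $d$ where it leads. It therefore knows $K_h$ throughout that block and reads it at the required ports. Finally it decodes $g_{\bar h}(z_d)$ from $\cN_{\bar h}^+$, searching the $2^{k(R-r_h)}$ values consistent with $g_h(z_d)$. By~\eqref{eq:rates}, each test either has one candidate or has vanishing error. The receiver now knows $z_d$, which completes the induction.
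\end{proof}

The first two terms in~\eqref{eq:inner} are the total information received in each state. The third is the rate at which new message bits become decodable in at least one state. Its maximum is taken separately for each input letter, and the next section depends on this feature.

\section{Binary Inputs}

\subsection{Tangents of a mutual information curve}

Fix a binary-input channel $W$ with distinct rows. Let $Q_t$ and $I(t)$ be its output law and mutual information when $\Prb(X=1)=t$. For $0<t<1$, put
\[
 D_0(t)=D(W(\cdot\mid0)\|Q_t),\qquad D_1(t)=D(W(\cdot\mid1)\|Q_t).
\]
The tangent to $I$ at $t$ is the line $u\mapsto(1-u)D_0(t)+uD_1(t)$. Moreover,
\[
 \omega(t):=-I''(t)=\frac1{\ln2}\sum_{y:\,Q_t(y)>0}\frac{(W(y\mid1)-W(y\mid0))^2}{Q_t(y)}>0.
\]
Hence $I$ is strictly concave, $t\omega(t)$ is nondecreasing, and
\begin{equation}
 D_0(t)=\int_0^tu\,\omega(u)\,du,\qquad D_1(t)=\int_t^1(1-u)\,\omega(u)\,du.
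 \label{eq:integrals}
\end{equation}
In particular $D_0$ is increasing. We need the bound of Majani and Rumsey~\cite{MR} in the form
\begin{equation}
 I'(t)\le0\ \Longrightarrow\ t\ge1/e,\qquad
 I'(t)\ge0\ \Longrightarrow\ t\le1-1/e.
 \label{eq:MR}
\end{equation}
To verify it, put $G=t\omega(t)$. Monotonicity and~\eqref{eq:integrals} give $D_0(t)\le Gt$ and $D_1(t)\ge G(\ln(1/t)-1+t)$. Thus $I'(t)=D_1(t)-D_0(t)\ge G(\ln(1/t)-1)$, which proves the first implication. Exchanging the letters proves the second.

\subsection{Attainment of both envelopes}

\begin{proposition}[Binary achievability]
\label{prop:binary}
If $q=2$ and $\cH=\{0,1\}$, every rate below $C^*$ is served causally on $\cH$.
\end{proposition}

\begin{proof}
Assume $C^*>0$, and let $p\in(0,1)$ attain it. Let $\ell_h$ be a supporting line of $\Phi_h$ at $p$. There are contact points $a_h\le p\le b_h$, possibly equal, at which $\phi_h=\ell_h$. At each of them choose a port whose curve touches $\ell_h$.

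The contact points lie in $(0,1)$. For if $a_h=0$, the curve touching at $b_h$ would be concave, bounded above by $\ell_h$, and equal to $\ell_h$ at both $0$ and $b_h$. It would be linear and nonzero on $[0,b_h]$, contrary to strict concavity. The case $b_h=1$ is symmetric. Thus $\ell_h$ is the tangent to each chosen curve at its contact point.

Near $p$, the function $\Phi_h$ either equals $\ell_h$ or lies between $\ell_h$ and a curve tangent to it at $p$. So $\Phi_h$ is differentiable at $p$. By optimality of $p$, the two slopes are not both positive and not both negative. Name the states so that $\ell_0'\le0\le\ell_1'$. If $\Phi_h(p)>C^*$, let the receiver in state $h$ independently erase each of its own outputs with probability $1-C^*/\Phi_h(p)$. This multiplies all its curves by one positive constant. We may therefore assume
\begin{equation}
 \ell_0(p)=\ell_1(p)=C^*,\qquad \ell_1(t)-\ell_0(t)=\eta(t-p),\qquad\eta\ge0.
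 \label{eq:lines}
\end{equation}
By~\eqref{eq:MR}, $a_0\ge1/e$ and $b_1\le1-1/e$.

Put $c_-=\max(a_0,a_1)$ and $c_+=\min(b_0,b_1)$. Let $T_0\in\{-,+\}$ satisfy $\Prb(X=1\mid T_0=\pm)=c_\pm$, with weights chosen so that $\Prb(X=1)=p$. At $T_0=-$, choose a state with $a_h=c_-$ and call it the follower. It uses its port for $a_h$. The other state leads. Its interval $[a_h,b_h]$ contains $c_-$, so $T_1$ can split the conditional input law into its two contact points, where it uses the corresponding ports. Treat $T_0=+$ in the same way, with a follower satisfying $b_h=c_+$.

Given $K_h$, the input law is always a contact point of state $h$. Hence
\[
 I(X;Y^{(h)}\mid K_h)=\E\,\ell_h\bigl(\Prb(X=1\mid K_h)\bigr)=\ell_h(p)=C^*.
\]
By Proposition~\ref{prop:exchange}, it remains to show that $F\ge C^*$. Let $F_\pm$ be the expectation~\eqref{eq:F} conditional on $T_0=\pm$. We prove
\begin{equation}
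 F_\pm\ge\tfrac12\bigl(\ell_0(c_\pm)+\ell_1(c_\pm)\bigr),
 \label{eq:half}
\end{equation}
whose average over $T_0$ is the required inequality. Exchanging both the input letters and the state names interchanges the two signs. It is therefore enough to treat $c=c_-$. Put
\[
 \kappa=\ell_0(c)-\ell_1(c)=\eta(p-c)\ge0.
\]
If state 0 leads, choosing $h=0$ in~\eqref{eq:F} gives $F_-\ge\ell_0(c)$, and~\eqref{eq:half} follows.

Suppose that state 1 leads, so that $c=a_0$. Write $a=a_1$ and $b=b_1$. Given $T_0=-$, the variable $\beta=\Prb(X=1\mid T_1)$ takes values in $\{a,b\}$ and has mean $c$. At either value, the leader's divergences for the two letters are $\ell_1(0)$ and $\ell_1(1)$. Let $D_0,D_1$ refer to the follower's port. Then
\begin{equation}
 F_-=\ell_1(c)+\E\,\Gamma(\beta),\qquad
 \Gamma(t)=(1-t)\bigl(D_0(t)-\ell_1(0)\bigr)^++t\bigl(D_1(t)-\ell_1(1)\bigr)^+.
 \label{eq:Gamma}
\end{equation}
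Since $a\le c$, we have $1-a\ge a(1-c)/c$, and so
\begin{equation}
 \Gamma(a)\ge\frac ac\bigl[(1-c)D_0(a)+cD_1(a)-\ell_1(c)\bigr]\ge\frac ac\,\kappa.
 \label{eq:left}
\end{equation}
The last step holds because the follower's tangent at $a$ lies above its curve, whose value at $c$ is $\ell_0(c)$.

At the other point, $D_0(b)\ge D_0(c)=\ell_0(0)=\ell_1(0)+\eta p$. Thus $\Gamma(b)\ge(1-b)\eta p$. The inequalities $1/e\le c\le p\le b\le1-1/e$ give
\[
 \frac{b(p-c)}{(1-b)pc}=\frac b{1-b}\Bigl(\frac1c-\frac1p\Bigr)
 \le(e-1)\Bigl(e-\frac e{e-1}\Bigr)=e(e-2)<2.
\]
Therefore
\begin{equation}
 \Gamma(b)\ge\frac b{2c}\,\eta(p-c)=\frac b{2c}\,\kappa.
 \label{eq:right}
\end{equation}
By~\eqref{eq:left} and~\eqref{eq:right}, $\E\,\Gamma(\beta)\ge\kappa\,\E\beta/(2c)=\kappa/2$. Substitution in~\eqref{eq:Gamma} proves~\eqref{eq:half}.
\end{proof}

\section{Larger Alphabets and the Order of Observation}

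\subsection{A ternary obstruction}

With three letters, the port choices required in the two states can together reveal too much of the next symbol.

\begin{theorem}[Failure for a ternary input]
\label{thm:ternary}
There is a channel with $q=3$, two states, and two ports whose causal sum capacity at $\varepsilon=0$ is strictly less than $C^*$.
\end{theorem}

\begin{proof}
We first derive a cut-set bound. Run a causal policy in both states on the same codeword, with independent channel noises. Inequality~\eqref{eq:fano} applies to each run. It also applies to the pair of runs, viewed as one receiver with port $(S^{(0)},S^{(1)})$. For the pair, bound each term by the conditional entropy of the input. Averaging over time and using concavity gives
\begin{equation}
 R_1+R_2\le\max\min\bigl\{I(X;Y^{(0)}\mid S^{(0)}),\ I(X;Y^{(1)}\mid S^{(1)}),\ \Ent(X\mid S^{(0)},S^{(1)})\bigr\},
 \label{eq:cutset}
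\end{equation}
where the maximum is over joint laws of $(X,S^{(0)},S^{(1)})$.

Let $\gamma=(3-\sqrt5)/2$, so that $(1-\gamma)^2=\gamma$. Let $\rho\in(0.45,0.46)$ solve $(1-\rho)^4=\rho^3$. Put $\Lambda=\log(1/\rho)>1$ and $\tau=\Lambda/\log(1/\gamma)<1$. In state $h$, list the inputs in the order $(h,\bar h,2)$. Port $\mathsf a$ outputs a bit that is zero with probabilities $(1,\rho,0)$. Port $\mathsf b$ forms a bit that is zero with probabilities $(1,0,\gamma)$, and then erases it with probability $1-\tau$.

Take the reference output laws $Q_{\mathsf a}=(\rho,1-\rho)$ and $Q_{\mathsf b}=(\tau\gamma,\tau(1-\gamma),1-\tau)$. The divergences of the three rows from the reference law are $\Lambda(1,0,\frac34)$ at port $\mathsf a$ and $\Lambda(1,\frac12,0)$ at port $\mathsf b$. Both are bounded by $\ell_h=\Lambda(1,\frac12,\frac34)$. Mutual information equals the mean row divergence minus the divergence of the actual output law from the reference. Hence
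\[
 I(X;Y^{(h)}\mid S^{(h)})\le\E\,\ell_h(X).
\]
Equality holds exactly when the conditional input law is $(\rho,0,1-\rho)$ at port $\mathsf a$ and $(\gamma,1-\gamma,0)$ at port $\mathsf b$, for each port that is used.

As functions of $x$, the two bounds satisfy $\ell_0+\ell_1\equiv\frac32\Lambda$. Both informations therefore reach $\frac34\Lambda$ exactly when these conditional laws hold and $\Prb(X=0)=\Prb(X=1)$. The last condition is equivalent to
\[
 \Prb(S^{(h)}=\mathsf b)=\frac{\rho}{\rho+1-2\gamma}<\frac23 .
\]
This choice gives the same input law in both states, so $C^*=\frac34\Lambda>\frac34$.

Consider any joint law for which the first two terms of~\eqref{eq:cutset} reach $C^*$. On $S^{(0)}=\mathsf a$, the input is 0 or 2. The value 0 forces $S^{(1)}=\mathsf b$ and the value 2 forces $S^{(1)}=\mathsf a$, so the two ports determine $X$. On $S^{(0)}=\mathsf b$, the input takes two values. Thus $\Ent(X\mid S^{(0)},S^{(1)})<\frac23<C^*$. The maximum in~\eqref{eq:cutset} is attained, and is therefore less than $C^*$.
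\end{proof}

\subsection{Capacity with a free reading order}

The bound~\eqref{eq:cutset} uses the fact that both states read the positions in the same order. Without that requirement, the envelope rate is always attainable.

\begin{theorem}[Free-order capacity]
\label{thm:free}
For every $q$, every finite $\cH$, and arbitrary ports,
\[
 \Rf(\varepsilon)=\Delta(C^*_\varepsilon),\qquad0\le\varepsilon<1.
\]
\end{theorem}

\begin{proof}
The converse is in Theorem~\ref{thm:main}. Fix $\cA=\{1,\dots,m\}$, an input law $P$, and $0<R<\min_{h\in\cA}\Phi_h(P)$. Put $\lambda=\lceil k(\Ent(P)-R)\rceil$.

We first give each block a label for each state, following~\cite{PW}. Take $P_{S|X}$ attaining $\Phi_h(P)$, and let $X^k$ have law $P^k$. By the covering lemma, $k(I(X;S)+\delta)$ bits suffice, with probability tending to one, to name a port sequence jointly typical with $X^k$. Reading at those ports gives a jointly typical output with probability tending to one. A Slepian--Wolf bin index of $k(\Ent(X\mid Y,S)+\delta)$ further bits then identifies $X^k$ with vanishing error. Since
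\[
 I(X;S)+\Ent(X\mid Y,S)=\Ent(P)-\Phi_h(P),
\]
both indices fit in $\lambda$ bits when $\delta$ is small. We obtain maps $\chi_h:\mathcal X^k\to\mathbb F_2^\lambda$ with the following property. A receiver in state $h$ that is told $\chi_h(X^k)$ before reading recovers $X^k$ with error tending to zero.

Now place independent blocks $X^k_{\mathbf v}$ at the sites of $\Omega=\{1,\dots,N\}^2$. Put $\mathbf d_h=(h,h^2)$ and $f_h(\mathbf v)=2hv_1-v_2$. Then
\begin{equation}
 f_h(\mathbf d_h)-f_h(\mathbf d_g)=(h-g)^2>0\qquad(g\ne h).
 \label{eq:parabola}
\end{equation}
For each $\mathbf u\in\bigcup_g(\Omega-\mathbf d_g)$, form the check
\begin{equation}
 \sigma_{\mathbf u}=\sum_{g:\ \mathbf u+\mathbf d_g\in\Omega}\chi_g\bigl(X^k_{\mathbf u+\mathbf d_g}\bigr)\in\mathbb F_2^\lambda.
 \label{eq:check}
\end{equation}
There are at most $(N+m)(N+m^2)$ checks. Suppose for the moment that the receiver knows them all. In state $h$ it reads the blocks in increasing order of $f_h$, breaking ties arbitrarily. When it reaches $\mathbf v$, the check at $\mathbf v-\mathbf d_h$ contains the term $\chi_h(X^k_{\mathbf v})$. By~\eqref{eq:parabola}, every other term belongs to a block already decoded. The receiver thus obtains the label, sets its ports, and decodes the block. For fixed $N$, the total error tends to zero as $k\to\infty$.

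It remains to fix the checks in advance. Put $n=kN^2$. Let $\psi(x^n)$ be the error probability of this procedure given $X^n=x^n$, summed over $\cA$. Then $\E\psi\to0$. By Markov's inequality and the law of large numbers, the set on which
\[
 \psi(x^n)\le\sqrt{\E\psi},\qquad P^n(x^n)\le2^{-n(\Ent(P)-\delta)}
\]
has probability at least $1/2$ for large $k$. It therefore has at least $2^{n(\Ent(P)-\delta)-1}$ elements. Take as the codebook its largest subset with a common value of all the checks. That value is now public, and every codeword has vanishing error in every state of $\cA$. The limiting rate is at least
\[
 \Ent(P)-\delta-(\Ent(P)-R)\Bigl(1+\frac mN\Bigr)\Bigl(1+\frac{m^2}N\Bigr).
\]
This tends to $R$ as $N\to\infty$ and $\delta\to0$.
\end{proof}

\section{Conclusion}

For two states and arbitrary ports acting on a binary sum, causal observation replaces each mutual information in the classical max--min formula by the concave envelope of the best-port information. The states must still share an input law, but each may split it in its own way. Attaining this rate can require ports that depend on the message, so state learning alone does not determine the capacity.

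The same formula is the capacity for all finite alphabets and state sets when the reading order is free. In time order it can fail once the input has three letters, and we have not determined the causal capacity in that case. We also do not know whether the formula holds for every binary channel with three or more states. Theorem~\ref{thm:mirror} settles this for mirror-closed ports. Extending the exchange code would require a layer to be known in advance in several states at once while still carrying new information in the others.

\end{document}
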